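# Choosing the size of random covariate subsets under arbitrarily dependent score noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beinrucker, Dogan and Blanchard (Stat Comput 26:1059–1077, 2016) motivated stability selection on random covariate subsets with a model in which the base method returns the largest of $D$ noisy scores. For independent noise they found that subsets help under heavy tails and are not needed under Gaussian tails. We ask how the subset size should be chosen when the Gaussian noise has unknown, arbitrary dependence. In the worst case over correlation matrices, every fixed size is inconsistent and the best random size has error of order $1/\log D$. A simple data-driven size has error $\exp(-(1+o(1))\Delta\sqrt{\log D})$, where $\Delta$ is the score gap, and no procedure of any kind has a better exponent. We solve the same problem when only the marginals are Gaussian. For both noise classes we also find the exact boundary at which one of polynomially rare informative covariates can still be discovered. The main tool is an inequality for the level sets of an arbitrary standardised Gaussian vector.

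## 1 Introduction

### 1.1 Motivation

Stability selection (Meinshausen and Bühlmann 2010; Shah and Samworth 2013) runs a base method on many subsamples and keeps the covariates that are chosen often. Beinrucker, Dogan and Blanchard (2016), hereafter BDB, also restrict each run to a random subset of covariates. To explain why hiding covariates can help, they consider scores
$$\widehat Q_d=Q_d+\varepsilon_d,\qquad d=1,\dots,D,\tag{1}$$
and a base method that returns the largest score it is shown.

For independent heavy-tailed noise, the overall maximum is asymptotically no better than a blind guess (their Theorem 2), so subsets are useful. For independent Gaussian noise, the overall maximum is consistent (their Theorem 3).

BDB point out that independence is unrealistic. All scores are computed from the same observations, and their image features, for example, are strongly correlated. They suggest that weak dependence might be tractable. We remove all restrictions on the dependence. Can an informative covariate still be found, and with which subset size?

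### 1.2 Contributions

We determine the minimax error for fixed, random and data-driven subset sizes. Under dependence the three are of different orders, so covariate subsets can be decisive even with Gaussian tails. We then show that data-driven subsets attain the optimal exponent among all procedures. Within the score model, this answers the question of the optimal subset size, which BDB leave open.

The proofs use a fact of independent interest. Above level zero, the level sets of any standardised Gaussian vector shrink essentially at least as fast as those of an independent one.

### 1.3 Overview of results

Suppose that a fixed proportion of the covariates has a score advantage $\Delta$. The table gives the minimax probability of selecting an uninformative covariate. Exponents are exact up to a factor $1+o(1)$.

| Subset size | Independent noise | Any Gaussian correlation | Gaussian marginals only |
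|---|---|---|---|
| Fixed | $e^{-\Delta\sqrt{2\log D}}$ | $\asymp 1$ | $\asymp 1$ |
| Random | $e^{-\Delta\sqrt{2\log D}}$ | $\asymp 1/\log D$ | $\asymp 1/\sqrt{\log D}$ |
| Data-driven, or any procedure | $e^{-\Delta\sqrt{2\log D}}$ | $e^{-\Delta\sqrt{\log D}}$ | $e^{-\Delta\sqrt{(\log D)/2}}$ |

Now let the proportion be $D^{-\beta}$ and let $\Delta=\sqrt{2r\log D}$. Under unknown correlation, the boundary between vanishing error and error tending to one is
$$\beta=\min_{k=0,1,2,\dots}\Big\{2\sqrt{r+k(2k+1)r^2}-(2k+1)r\Big\}.$$
The term $k=0$ is the classical boundary for independent noise.

### 1.4 Organization of the paper

Section 2 defines the procedures and discusses related work. Section 3 states and interprets the four theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methods

### 2.1 Description of the model and the algorithm

In (1), the true scores are i.i.d. and independent of the noise. Unless stated otherwise, $Q_d=\Delta$ (informative) with probability $\pi\in(0,1)$ and $Q_d=0$ otherwise, as in the score simulation of BDB. Every $\varepsilon_d$ is standard normal. We consider three classes of joint laws, $\mathcal I\subset\mathcal G\subset\mathcal M$:

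- $\mathcal I$: independent coordinates;
- $\mathcal G$: jointly Gaussian, with any correlation matrix;
- $\mathcal M$: any joint law with these marginals.

A *procedure* maps the observed scores, possibly at random, to an index $\hat d$. Its *error* is $\mathbb P[Q_{\hat d}=0]$. A *subset rule* chooses a size $m$, draws a uniform subset of that size, and returns the member with the largest observed score. Ties are broken by index. In the notation of BDB, $m\approx D/V$.

The size may be fixed, random but independent of the data, or data-driven. We write $R^{\rm fix}(\mathcal C)$, $R^{\rm rand}(\mathcal C)$ and $R^{\rm data}(\mathcal C)$ for the smallest worst-case error over a class $\mathcal C$ in these three cases. We write $R^{\rm all}(\mathcal C)$ for the same quantity over all procedures. Procedures may depend on $\pi$, $\Delta$ and $\mathcal C$.

Let
$$N(y)=\#\{d:\varepsilon_d\ge y\},\qquad \widehat N(y)=\#\{d:\widehat Q_d\ge y\}.$$
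We propose two rules. The *harmonic rule* has no parameters and draws
$$\mathbb P[m=j]=\frac1{jH_D},\qquad j=1,\dots,D,\qquad H_D=\sum_{j\le D}\frac1j .$$
The second rule looks for the steepest drop in the observed counts.

> **Steepest-drop rule**
>
> **Parameter:** the gap $\Delta$. **Input:** $\widehat Q_1,\dots,\widehat Q_D$.
>
> 1. Among the observed scores, find $\hat y$ minimising $W(y)=\dfrac{1+\widehat N(y+\Delta)}{\widehat N(y)}$.
> 2. Set $m=\min\{D,\lceil D\log D/\widehat N(\hat y)\rceil\}$.
> 3. **Return** the best member of a uniform subset of size $m$.

The idea is as follows. If many noise values exceed $y$, a fraction $\pi$ of them belong to informative covariates and produce scores above $y+\Delta$. A small value of $W(y)$ therefore certifies that few scores above $y$ are uninformative, whatever the dependence.

### 2.2 Comparison to previous work

For independent noise, the boundary $r=(1-\sqrt{1-\beta})^2$ is that of the maximum test (Donoho and Jin 2004) and the discovery boundary of Cai and Sun (2017). Hall and Jin (2008, 2010) study signal detection under structured correlation. Gao and Stoev (2020) study exact support recovery for dependent errors whose maxima behave as under independence. Our adversary may use any dependence, and the least favourable laws have maxima that behave differently.

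Correlation is known to distort selection frequencies. See Faletto and Bien (2022) for stability selection, and the preprint arXiv:2612.38959 for random forests. We are not aware of an earlier minimax analysis of (1) under unrestricted dependence.

Ding, Eldan and Zhai (2015) show that Gaussian fields with a large supremum have many near-maxima. Chatterjee, Dembo and Ding (2013) determine the size of level sets for fields whose maximum is as large as under independence. Theorem 1 compares any two nonnegative levels, with the sharp exponent and without assumptions on the correlation. For nonnegative correlations, such a comparison follows from the conditioning argument of Benjamini and Yekutieli (2001). To handle negative correlations we use the Caro–Wei inequality (see Alon and Spencer 2016).

Two further ideas are borrowed. Randomising over logarithmically many scales is standard in online algorithms (Awerbuch et al. 1994). Bounding false positives by an observable count, uniformly in the threshold, follows Barber and Candès (2015) and Katsevich and Ramdas (2020).

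## 3 Analysis

### 3.1 Level sets of correlated Gaussian noise

**Theorem 1.** *Let the noise law belong to $\mathcal G$. Let $0\le s<t$ and suppose that $x=(t^2-s^2)/2\ge1$. Then, with the convention $0/0=0$,*
$$\mathbb E\left[\frac{N(t)}{N(s)}\right]\le x\,e^{1-x}.$$

*Interpretation of the theorem.* For independent noise and $D\to\infty$, the ratio tends to $\mathbb P[\varepsilon_1\ge t]/\mathbb P[\varepsilon_1\ge s]$. The exponent $x$ therefore cannot be improved. Correlation can make $N$ drop faster than under independence, but not substantially more slowly. Gaussian marginals alone control only $\mathbb E N(t)$. This is the source of every difference between $\mathcal G$ and $\mathcal M$ below.

### 3.2 Subset sizes chosen before seeing the data

**Theorem 2.** *Fix $\pi$ and $\Delta$. With constants depending only on these two numbers,*
$$R^{\rm fix}(\mathcal G)\asymp R^{\rm fix}(\mathcal M)\asymp1,\qquad R^{\rm rand}(\mathcal G)\asymp\frac1{\log D},\qquad R^{\rm rand}(\mathcal M)\asymp\frac1{\sqrt{\log D}}.$$
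*The harmonic rule attains the last two rates.*

*Interpretation of the theorem.* Let $E_m$ be the error with fixed size $m$. For jointly Gaussian noise the upper bound says that
$$\sum_{m=1}^D\frac{E_m}{m}\le C(\pi,\Delta)$$
for every $D$ and every correlation matrix. Correlation can spoil any one scale of subset sizes, including $m=D$, but only a bounded number of dyadic scales at once.

### 3.3 Data-driven subset sizes

**Theorem 3.** *Fix $\pi$ and $\Delta$, and put $c_{\mathcal I}=\sqrt2$, $c_{\mathcal G}=1$ and $c_{\mathcal M}=1/\sqrt2$. For each of the three classes, as $D\to\infty$,*
$$R^{\rm all}(\mathcal C)=\exp\Big(-(c_{\mathcal C}+o(1))\,\Delta\sqrt{\log D}\Big).$$
*The steepest-drop rule attains all three exponents, without knowing $\pi$ or the class. The same upper bounds hold for the expected proportion of uninformative covariates among those with $\widehat Q_d\ge\hat y$.*

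Under independence, the posterior probability of being informative increases with the observed score. The choice $m=D$ is then optimal among all procedures, which completes the table in Section 1.3.

*Comments on the score distribution.* The upper bounds in Theorems 2 and 3 do not need two-valued scores. We prove them under the following assumption, which corresponds to the i.i.d. version of the setting of BDB.

**(S)** The $Q_d$ are i.i.d. in $[0,M]$ and independent of the noise, and $\mathbb P[Q_d\ge\theta+\Delta]\ge\pi$. Covariates with $Q_d\le\theta$ count as uninformative.

*Comments on the independence of scores and noise.* This assumption says that the informative covariates are placed without regard to the correlation structure. It cannot be dropped. If the informative covariates share one noise value and all others share an independent one, the ranking is reversed with constant probability. Every subset rule is then inconsistent.

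### 3.4 Rare informative covariates

Let $\pi=D^{-\beta}$ and $\Delta=\sqrt{2r\log D}$, with $\beta,r\in(0,1)$. With $k$ ranging over integers, define
$$\beta_{\mathcal I}(r)=2\sqrt r-r,\qquad \beta_{\mathcal M}(r)=\max_{k\ge1}\min\{kr,1/k\},$$
$$\beta_{\mathcal G}(r)=\min_{k\ge0}\Big\{2\sqrt{r+k(2k+1)r^2}-(2k+1)r\Big\}.$$

**Theorem 4.** *As $D\to\infty$:*

1. *For each class $\mathcal C$, we have $R^{\rm data}(\mathcal C)\to0$ if $\beta<\beta_{\mathcal C}(r)$, and $R^{\rm all}(\mathcal C)\to1$ if $\beta>\beta_{\mathcal C}(r)$.*
2. *For $\mathcal C\in\{\mathcal G,\mathcal M\}$, we have $R^{\rm fix}(\mathcal C)\to0$ if $\beta<r$, and $R^{\rm fix}(\mathcal C)\to1$ if $\beta>r$.*

The case $\mathcal I$ is classical and is included for comparison.

*Illustration of the boundaries.* The proof shows that $\beta_{\mathcal G}(r)>r$ for every $r<1$. There is thus always a range of sparsities in which every fixed size fails completely and a data-driven size succeeds. Some critical values of $\beta$ are given below.

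| $r$ | Fixed size, under dependence | $\beta_{\mathcal M}$ | $\beta_{\mathcal G}$ | $\beta_{\mathcal I}$ |
|---|---|---|---|---|
| $1/9$ | 0.111 | 0.333 | 0.413 | 0.556 |
| $1/4$ | 0.250 | 0.500 | 0.573 | 0.750 |
| $1/2$ | 0.500 | 0.500 | 0.736 | 0.914 |

## 4 Discussion/Conclusion

Dependence gives a second reason for using covariate subsets, in addition to the heavy tails identified by BDB. The largest score may belong to a covariate whose noise is far above all others. Informative covariates are found more reliably just above a large group of similar noise values, and the subset size aims the selection at that place. The least favourable Gaussian laws in our proofs are simple: independent blocks of nearly identical noise values, with very unequal block sizes.

Like the analysis of BDB, ours concerns one selection step in the score model. It does not cover the later iterations of a greedy method or the Lasso. The rule used for Theorem 4 needs $\pi$ and $\Delta$. We do not know whether its boundaries can be reached without this knowledge, and we do not treat the boundaries themselves.

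## Appendix A: Proofs of theoretical results

Throughout, $\ell=\log D$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. "With high probability" (w.h.p.) means with probability tending to one. In the upper bounds this is uniform over the noise class. Under (S), a covariate is *strong* if $Q_d\ge\theta+\Delta$.

Markov's inequality gives, for every law in $\mathcal M$,
$$\mathbb P[N(y)<D/2]\le2\Phi(y).\tag{2}$$
In the lower bounds we may use mixtures of laws from a class, since the error is linear in the noise law.

### A.1 Proofs for Section 3.1

*Proof of Theorem 1.* The case $x=1$ is trivial, so let $x>1$. Put
$$v=\sqrt{s^2+2}\in(s,t),\qquad a=t-v,\qquad \delta=(v-s)/a.$$
Let $\rho$ be the correlation matrix, and join distinct indices $d,j$ by an edge if $\rho_{dj}\ge-\delta$. Let $A=\{j:\varepsilon_j\ge v\}$, and let $n_d$ be one plus the number of neighbours of $d$ in $A$.

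For bounded measurable $F$, the Gaussian change of measure gives
$$\mathbb E F(\varepsilon)=\mathbb E\big[F(\varepsilon+a\rho_{d\cdot})\,e^{-a\varepsilon_d-a^2/2}\big].$$
After this shift, coordinate $d$ is at least $t$ exactly when $d\in A$. Each neighbour of $d$ in $A$ is shifted to a value of at least $v-a\delta=s$. Since $av+a^2/2=x-1$,
$$\mathbb E\frac{\mathbf 1\{\varepsilon_d\ge t\}}{N(s)}\le e^{1-x}\,\mathbb E\frac{\mathbf 1\{d\in A\}}{n_d}.\tag{3}$$

Order $A$ uniformly at random. The vertices that precede all their neighbours form an independent set of expected size $\sum_{d\in A}1/n_d$; this is the Caro–Wei argument. On the other hand, the sum of the noise variables over an independent set of size $k$ has variance at most $k-k(k-1)\delta$. Hence
$$k\le1+\frac1\delta=\frac{t-s}{v-s}=\frac{(t-s)(v+s)}2\le x.$$
So $\sum_{d\in A}1/n_d\le x$, and summing (3) over $d$ proves the theorem. ∎

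### A.2 Proofs for Section 3.2

**Lemma 1.** *Let $f_0\le C\varphi$ be a probability density, with $C>1$. There is a law in $\mathcal M$ under which, with probability $1/C$, the noise is drawn i.i.d. from $f_0$.*

*Proof.* With the remaining probability, draw it i.i.d. from $(C\varphi-f_0)/(C-1)$. ∎

*Proof of Theorem 2.*

**Upper bounds, under (S).** Order all covariates uniformly at random. The covariate of observed rank $i$ precedes all better ones with probability $1/i$. It does so from position $m$ with probability $1/m$ times the probability that it wins a uniform subset of size $m$. Summing over $m$ shows that the harmonic rule selects rank $i$ with probability $1/(iH_D)$.

Let $h=\Delta/2$. Let $n_k$ count the noise values in $[kh,(k+1)h)$, and let $S_k$ count the strong covariates with noise at least $(k-1)h$. These $S_k$ covariates outrank every uninformative covariate counted by $n_k$. Condition on the noise and use $\mathbb E[1/(1+{\rm Bin}(n,p))]\le1/(p(n+1))$. This gives
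$$H_D\cdot\text{error}\le\sum_{k\in\mathbb Z}\mathbb E\frac{n_k}{1+S_k}\le\frac1\pi\sum_{k\in\mathbb Z}\mathbb E\frac{n_k}{1+N((k-1)h)}.$$

By (2), the terms with $k\le0$ in the last sum total at most $2+2\sum_{k\le0}\Phi((k-1)h)$, which is a constant.

For $k\ge1$, the term is at most $\min\{1,D\,\Phi(-kh)\}$. These bounds sum to $O(\sqrt\ell)$, which settles $\mathcal M$. The term is also at most $\mathbb E[N(kh)/N((k-1)h)]\le1$. In $\mathcal G$, Theorem 1 applies with $x=(2k-1)h^2/2$ for all but boundedly many $k$, so the sum is $O(1)$.

**Lower bound for $\mathcal G$.** Let $J=\lceil\log_2D\rceil$. The intervals $(2^{i-1},2^i]$, $0\le i\le J$, cover all sizes. Fix $i$, and mark each covariate independently with probability $p=2^{-i}$. Marked covariates get noise $Z_1$ and the others get noise $Z_2$, where $Z_1,Z_2$ are independent standard normal variables.

If $m$ lies in the $i$th interval, the subset has exactly one marked member with probability $mp(1-p)^{m-1}\ge1/(2e)$. This member wins when $Z_1-Z_2>\Delta$. Hence
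$$\text{error}\ge\frac{(1-\pi)\Phi(-\Delta/\sqrt2)}{2e}\;\mathbb P[2^{i-1}<m\le2^i].$$
For a suitable $i$, the last probability is $1$ for a fixed size and at least $1/(J+1)$ for a random size.

**Lower bound for $\mathcal M$.** Put $b=\Delta+2$ and $P=\lceil2b\sqrt J\rceil$, and fix $j\in\{0,\dots,P-1\}$. For $0\le k\le J/P$, let $f_0$ spread mass $p_k=2^{-j-kP-2}$ uniformly on $[(k+1)b,(k+1)b+1]$. Spread the remaining mass uniformly on $[0,1]$.

We have $kP\log2\ge k^2b^2$ and $((k+1)b+1)^2/2\le k^2b^2+(b+1)^2$. So $f_0\le C(\Delta)\varphi$, and Lemma 1 applies.

If $m$ lies in the dyadic interval with index $j+kP$, then $1/8<mp_k\le1/4$. With probability at least $mp_k(1-2mp_k)\ge1/16$, one member of the subset falls in the $k$th component and all others fall in lower ones. That member wins whatever the true scores are, and it is uninformative with probability $1-\pi$. For some residue $j$, these dyadic intervals together contain $m$ with probability at least $1/P$. The error is therefore at least a constant times $1/\sqrt\ell$. ∎

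### A.3 Proofs for Section 3.3

Let ${\rm FDP}(y)$ be the proportion of uninformative covariates among those with $\widehat Q_d\ge y$.

**Lemma 2.** *Let $\hat y$ be a data-dependent level with $\widehat N(\hat y)\ge1$, and apply steps 2 and 3 of the steepest-drop rule. Given the scores and the noise, the error is at most $1/D+(1+\ell)\,{\rm FDP}(\hat y)$.*

*Proof.* The subset misses all scores that are at least $\hat y$ with probability at most $1/D$. Each covariate belongs to it with probability $m/D\le(1+\ell)/\widehat N(\hat y)$. Apply a union bound over the uninformative covariates with score at least $\hat y$. ∎

**Lemma 3.** *Suppose that, given a random density $f$, the noise is i.i.d. from $f$, and that $(f,\varepsilon)$ is independent of the true scores. If w.h.p. $f(\widehat Q_d-\Delta)\le\Lambda f(\widehat Q_d)$ for all $d$, then every procedure has error at least*
$$(1-o(1))\,\frac{1-\pi}{1-\pi+\pi\Lambda}.$$

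*Proof.* Given $f$ and all observed scores, the odds that $d$ is informative are $\pi f(\widehat Q_d-\Delta)/((1-\pi)f(\widehat Q_d))$. ∎

The next lemma is a converse to Theorem 1. It shows that block correlation can imitate the density $\varphi$ multiplied by any decreasing weight. From now on put $t_0=\ell^{1/4}$ and $h=\ell^{-1/8}$.

**Lemma 4.** *Fix $C$. Let $w:\mathbb R\to[D^{-C},1]$ be nonincreasing, with $w=1$ on $(-\infty,t_0]$. There is a mixture of laws in $\mathcal G$ under which the noise is i.i.d. given a random density $f$ such that, w.h.p.,*
$$\ell^{-4}\varphi(x)\,w(|x|+h)\le f(x)\le\ell^4\varphi(x)\,w(|x|-3h)\quad\text{for all }|x|\le3\sqrt\ell.\tag{4}$$

*Proof.* Let $\sigma=1/\ell$ and $t_k=t_0+kh$, up to the first $k$ with $t_k\ge3\sqrt\ell$. Group $k$ has $n_k=\lceil e^{(t_k+h)^2/2}\rceil$ centres, and all centres are independent $\mathcal N(0,1-\sigma^2)$ variables. Each covariate independently picks a group with probability proportional to $w(t_k)$, and then a uniform centre in that group. Its noise is this centre plus an independent $\mathcal N(0,\sigma^2)$ variable.

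Given the choices of centres, the noise law is in $\mathcal G$. Given the values of the centres, the noise is i.i.d. with density
$$f=\frac{\sum_kw(t_k)f_k}{\sum_kw(t_k)}.$$
Here $f_k$ is the average of the $\mathcal N(c,\sigma^2)$ densities over the centres $c$ of group $k$.

Cover $[-4\sqrt\ell,4\sqrt\ell]$ by cells of length $\sigma$. A centre falls in the cell of $x$ with probability $\asymp\sigma\varphi(x)$. There are $O(\ell^{5/8})$ groups and $O(\ell^{3/2})$ cells. W.h.p. the following statements hold for every group $k$.

- (a) All its centres lie in $[-t_k-2h,t_k+2h]$.
- (b) Every cell meeting $[-t_k,t_k]$ contains at least half its expected number of centres.
- (c) Every cell contains at most $\ell^3$ times its expected number of centres.

Indeed, (a) fails with probability at most $2e^{-t_0h}$ per group, and $t_0h=\ell^{1/8}$. By Chebyshev's inequality, (b) fails with probability $O(\ell e^{-t_0h})$ per group and cell. By Markov's inequality, (c) fails with probability at most $\ell^{-3}$ per group and cell.

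By (b), $f_k(x)\gtrsim\varphi(x)$ for $|x|\le t_k$. Taking the first $k$ with $t_k\ge|x|$ gives the lower bound in (4).

If $|c-c'|\le\sigma$, the $\mathcal N(c,\sigma^2)$ density is at most a constant times the $\mathcal N(c',2\sigma^2)$ density. By (a) and (c), $f_k$ is therefore at most $O(\ell^3)$ times the $\mathcal N(0,1+\sigma^2)$ density. This is $O(\ell^3\varphi)$ on the range of (4), and we use it for the groups with $t_k>|x|-3h$. For the other groups, (a) gives $f_k(x)\le\ell e^{-\ell^{7/4}/2}$, which is negligible compared with $D^{-C}\varphi(x)$. The upper bound follows. ∎

W.h.p. all $|\varepsilon_d|\le\sqrt{2\ell}$. When $\Delta\le\sqrt{2\ell}$, only arguments in $[-3\sqrt\ell,3\sqrt\ell]$ then occur in Lemma 3. In the lower bounds below we restrict attention to this range.

*Proof of Theorem 3.*

**Upper bound, under (S).** Condition on the noise and list the covariates by decreasing noise. Let $S_n$ count the strong covariates among the first $n$. Since $1-\pi(1-e^{-1})\le e^{-\pi/2}$, the sequence $\exp(n\pi/2-S_n)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-1/D$ we have $n\le2(S_n+\ell)/\pi$ for all $n$.

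Take $n=N(y-\theta)$. At most $n$ uninformative covariates have score at least $y$, and $S_n\le\widehat N(y+\Delta)$. Therefore
$${\rm FDP}(y)\le\frac{2\ell}\pi W(y)\quad\text{whenever }\widehat N(y)\ge1.\tag{5}$$
The minimum of $W$ over these $y$ is attained at an observed score. By Lemma 2, it remains to bound this minimum.

Suppose that $s<t$ and $x>0$ satisfy
$$N(s)\ge e^x\max\{1,N(t)\}.\tag{6}$$
We have $\widehat N(s)\ge N(s)$ and $\widehat N(t+M)\le N(t)$. Starting from $s$, take $J=\lceil(t-s+M)/\Delta\rceil$ steps of length $\Delta$. In one of them, $\max\{1,\widehat N\}$ drops by a factor of at least $e^{x/J}$. Hence $W(\hat y)\le2e^{-x/J}$.

It thus suffices to obtain (6) with $t-s\to\infty$ and $x/(t-s)\ge(c_{\mathcal C}-o(1))\sqrt\ell$. Put $b=\ell^{1/3}$. The events discarded below have probability at most $e^{-\ell^{0.6}}$ for large $D$, which does not affect the exponent. By (2), we may assume $N(-b)\ge D/2$.

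In $\mathcal M$, a union bound gives $N(\sqrt{2\ell}+b)=0$. So (6) holds on $[-b,\sqrt{2\ell}+b]$ with $x=\ell-\log2$, as required.

In $\mathcal G$, for any deterministic $s\in[\sqrt\ell,\sqrt{2\ell}]$, Theorem 1 and Markov's inequality give
$$N(s+b)\le e^{-sb}N(s)\tag{7}$$
except with probability $O(\ell e^{-b^2/2})$. Take $s=\sqrt\ell$. If $N(s)\ge e^{sb}$, then (6) holds on $[s,s+b]$ with $x=sb$. Otherwise it holds on $[-b,s]$ with $x=\ell-sb-\log2$. In both cases the ratio of $x$ to the length of the interval is $(1-o(1))\sqrt\ell$.

In $\mathcal I$, take $s=\sqrt{2\ell}-2b$. Then $N(s)$ is binomial with mean $e^{(2+o(1))sb}$, so Chebyshev's inequality gives $N(s)\ge e^{sb}$. By (7), (6) holds on $[s,s+b]$ with $x=sb$.

**Lower bound.** In $\mathcal I$, apply Lemma 3 with $f=\varphi$. W.h.p. all scores are at most $\sqrt{2\ell}+\Delta$, so we may take $\log\Lambda=\Delta\sqrt{2\ell}+\Delta^2/2$.

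For the other two classes, fix a small $\kappa>0$ and put $\lambda=(c_{\mathcal C}+\kappa)\sqrt\ell$. Let $x_1=\lambda$ for $\mathcal G$ and $x_1=2\lambda-t_0$ for $\mathcal M$. Define $w=1$ below $t_0$,
$$-\log w(x)=(x-t_0)\Big(\lambda-\frac{x+t_0}2\Big)\quad\text{on }[t_0,x_1],$$
and $w=w(x_1)$ above $x_1$.

For $\mathcal G$, this $w$ is nonincreasing and we use Lemma 4. For $\mathcal M$, we have $w\le1$ and use Lemma 1 with $f_0(x)\propto\varphi(x)w(|x|)$, for which the constant $C$ tends to one. Since $h\lambda=o(\sqrt\ell)$, in both cases w.h.p.
$$f(x)=e^{-U(x)+o(\sqrt\ell)},\qquad U(x)=\frac{x^2}2-\log w(|x|).$$

The function $U$ increases with $|x|$ and has derivative at most $\lambda$ on $(-\infty,x_1]$. Moreover $U(x_1-\Delta)\sim\lambda x_1$, and $\lambda x_1/\ell$ has a limit larger than one. So w.h.p. no score exceeds $x_1$. Lemma 3 then applies with $\log\Lambda=\lambda\Delta+o(\sqrt\ell)$. Finally let $\kappa\to0$. ∎

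### A.4 Proofs for Section 3.4

Put $g=\sqrt r$, so that $\Delta=g\sqrt{2\ell}$. Fix a small $\kappa>0$ and an integer $K\ge1$ with $K\beta<1$, and let $x_k=(kg-\kappa)\sqrt{2\ell}$. We estimate the noise counts recursively by
$$\nu_0=D,\qquad\nu_k=\widehat N(x_k)-\pi\nu_{k-1}.$$
The recursion *stops* at the first $k\le K$ with $\nu_k\le\ell^{-2}\pi\nu_{k-1}$.

**Lemma 5.** *The following holds w.h.p. in $\mathcal M$. If the recursion stops at $k$, then $\widehat N(x_k)\ge1$ and ${\rm FDP}(x_k)\le2\ell^{-2}$. If it does not stop, then $N(x_K)\ge D^{1-K\beta-o(1)}$.*

*Proof.* Write $N_k=N(x_k)$. Let $I_k$ and $U_k$ count the informative and uninformative covariates with score at least $x_k$. Given the noise, $I_k\sim{\rm Bin}(N_{k-1},\pi)$, and $U_k=N_k-I_{k+1}$. By Chebyshev's inequality, w.h.p.
$$|I_k-\pi N_{k-1}|\le\ell\sqrt{\pi N_{k-1}}\qquad(1\le k\le K+1).\tag{8}$$

Write $A\approx B$ if $A/B=1+O(D^{-c})$ for some constant $c>0$. Markov's inequality gives $\nu_0\approx N_0$ w.h.p. Suppose that step $k$ is reached with $\nu_{k-1}\approx N_{k-1}$. Then $\pi\nu_{k-1}\ge D\pi^k\ell^{-2(k-1)}$, which is at least a positive power of $D$. So (8) gives $I_k\approx\pi\nu_{k-1}$, and
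$$U_k=\nu_k+\pi\nu_{k-1}-I_k=\nu_k+O(D^{-c})\,\pi\nu_{k-1}.$$

If the recursion stops here, then $U_k\le2\ell^{-2}I_k$, as claimed. Otherwise $\nu_k\approx U_k$, and (8) for $k+1$ gives $U_k\approx N_k$. This continues the induction. If the recursion never stops, then $N_K\approx\nu_K\ge D(\pi\ell^{-2})^K$. ∎

*Proof of Theorem 4.* For $\beta\ge r$, define
$$z=\frac{\beta-r}{2g},\qquad a_k=k(\beta-kr),\qquad B_k=(z+g)^2+a_k,\qquad K_*=\Big\lfloor\frac{\beta+r}{2r}\Big\rfloor.\tag{9}$$
Then $(z+g)^2=z^2+\beta$ and $(K_*-1)g\le z<K_*g$. Since $a_k-a_{k-1}=\beta-(2k-1)r$, the sequence $a_k$ is nondecreasing up to $K_*$ and is largest there.

Each $B_k$ increases with $\beta$. It equals $r(1+k-k^2)<1$ at $\beta=r$, and it equals $1$ at $\beta=2\sqrt{r+k(2k+1)r^2}-(2k+1)r$. Hence $\beta_{\mathcal G}(r)>r$, and $B_{K_*}-1$ has the sign of $\beta-\beta_{\mathcal G}(r)$.

**The class $\mathcal I$.** In units of $\sqrt{2\ell}$, the largest informative score is $g+\sqrt{1-\beta}+o(1)$ and the largest uninformative score is $1+o(1)$. If $\beta<2g-r$, the size $m=D$ therefore succeeds. If $\beta>2g-r$, Lemma 3 applies with $f=\varphi$ and $\Lambda=D^{2g-r+o(1)}$, and $\pi\Lambda\to0$.

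**Success in $\mathcal M$.** Choose $K$ with $\beta<\min\{Kr,1/K\}$. By Markov's inequality, w.h.p. $N(x_K)\le D^{1-(Kg-\kappa)^2+o(1)}$. For small $\kappa$ we have $(Kg-\kappa)^2>K\beta$, so by Lemma 5 the recursion stops at some $k$. Apply Lemma 2 with $\hat y=x_k$.

**Success in $\mathcal G$.** The case $\beta<r$ is covered by $\mathcal M$. Let $r\le\beta<\beta_{\mathcal G}(r)$ and $K=K_*$. Since $K^2r\le(z+g)^2$, we have $K\beta\le B_K<1$. If the recursion stops, proceed as above.

Otherwise put $s=(z+\kappa)\sqrt{2\ell}$, which is below $x_K$ for small $\kappa$. Apply Theorem 1 and Markov's inequality to the deterministic pairs of levels $(s,x_K)$ and $(s,s+\Delta)$. Together with Lemma 5, they give w.h.p.
$$\pi N(s)\ge D^{1-(K+1)\beta+(Kg-\kappa)^2-(z+\kappa)^2-o(1)}=D^{1-B_K-O(\kappa)},$$
$$N(s+\Delta)\le D^{-2g\kappa+o(1)}\,\pi N(s).$$
For small $\kappa$, the first bound is a positive power of $D$. So $(1+o(1))\pi N(s)$ informative covariates have score at least $s+\Delta$, while at most $N(s+\Delta)$ uninformative ones do. Apply Lemma 2 with $\hat y=s+\Delta$.

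**Failure in $\mathcal G$.** Choose $\beta'\in(\beta_{\mathcal G}(r),\beta)$, and define the quantities in (9) with $\beta'$ in place of $\beta$. With $K=K_*$ we then have $B_K>1$. Put $\Delta'=\Delta+4h$, and apply Lemma 4 to
$$w(x)=D^{-a_{k(x)}},\qquad k(x)=\min\big\{K,\lceil(x-t_0)_+/\Delta'\rceil\big\}.$$

Choose $\kappa>0$ with $\beta'+2g\kappa<\beta$, and let $\bar x=(z+g+\kappa)\sqrt{2\ell}$. Since $z\ge(K-1)g$, we have $k(\bar x-\Delta-3h)=K$ for large $D$. By (4), the conditional expected number of scores above $\bar x$ is at most
$$D^{1-a_K-(z+g)^2+o(1)}+D^{1-\beta-a_K-z^2+o(1)}\le D^{1-B_K+o(1)}\to0.$$

It remains to bound $f(x-\Delta)/f(x)$ for $x\le\bar x$. For $x<0$, it is at most $\ell^8$ by (4). For $x=y\sqrt{2\ell}\ge0$, put $k=k(x+h)$ and $k'=k(x+h-\Delta')$, so that $k'\in\{k-1,k\}$. Then (4) gives
$$\frac{f(x-\Delta)}{f(x)}\le\ell^8D^{2gy-r+a_k-a_{k'}}.$$
If $k'=k$, the exponent is at most $\beta'+2g\kappa$, because $x\le\bar x$. If $k'=k-1$, then $x+h\le t_0+k\Delta'$, so $y\le kg+o(1)$. The exponent is then at most
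$$(2k-1)r+a_k-a_{k-1}+o(1)=\beta'+o(1).$$
Thus Lemma 3 applies with $\pi\Lambda\to0$.

**Failure in $\mathcal M$.** Choose $\beta'\in(\beta_{\mathcal M}(r),\beta)$ and let $K=\lfloor\beta'/r\rfloor\ge1$. Since $(K+1)r>\beta'>\beta_{\mathcal M}(r)$, we have $(K+1)\beta'>1$. Use Lemma 1, with $C\to1$, for
$$f_0(x)\propto\min\{\varphi(x),D^{-k(x)\beta'}\},\qquad k(x)=\lceil(x-t_0)_+/\Delta\rceil.$$
The expected number of scores above $t_0+K\Delta$ is at most $D^{1-(K+1)\beta'+o(1)}\to0$.

For $x\le t_0$ we have $f_0(x-\Delta)\le f_0(x)$. If $k(x)=k\in\{1,\dots,K\}$, then $k^2r\le k\beta'$ gives $f_0(x)\ge D^{-k\beta'-o(1)}$. Also $f_0(x-\Delta)\le D^{-(k-1)\beta'+o(1)}$. Lemma 3 applies with $\Lambda=D^{\beta'+o(1)}$, and again $\pi\Lambda\to0$.

**Fixed sizes.** If $\beta<r$, take $m=\lceil\ell/\pi\rceil$. W.h.p. the subset contains an informative covariate. The one with the smallest index has standard normal noise, so its score is $\Delta-O_{\mathbb P}(1)$. By a union bound, w.h.p. all uninformative scores in the subset are below $\sqrt{2\log m}\sim\sqrt{2\beta\ell}$. The error therefore tends to zero.

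If $\beta>r$, choose $\beta'\in(r,\beta)$. When $m\le D^{\beta'}$, w.h.p. the subset contains no informative covariate. Otherwise mark each covariate independently with probability $D^{\beta'}/m$. Give the marked covariates independent noise, and let all others share one further independent noise value. This is a mixture of laws in $\mathcal G$.

W.h.p. the subset has $(1+o(1))D^{\beta'}$ marked members, none of which is informative. Their largest score is $(1+o(1))\sqrt{2\beta'\ell}$. All unmarked scores are at most $\Delta+O_{\mathbb P}(1)$, which is smaller. The error tends to one. ∎
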